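# Linear supervised autoencoders: Reconstruction can be as bad as the worst consistent classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

Input reconstruction has been proposed as a regularizer that chooses well among models that fit the labels equally well. We determine how badly it can choose. We study near-global minimizers of a jointly trained linear supervised autoencoder (SAE), with logistic or hinge loss, squared reconstruction error and no norm penalty. For dimension $d\ge3$ and sample size $t\ge Cd\ln^{14}t$, we construct a separable distribution on which the maximum-margin classifier has zero error, while the SAE has error $\Omega(\frac dt\ln\frac td)$. This holds with high probability, simultaneously for every width $k<d$, every reconstruction weight $\lambda>0$ and every linear head on the learned representation. Up to a constant, no consistent linear classifier does worse. For $d\ge4$, $k\ge2$ and $t\ge Cd^7$, the separation persists at margin $0.3$. For $t\ge Cd\ln^{14}t$, we also show that the worst-case expected error over separable distributions in the unit ball is $\Theta(\min\{1,\frac\lambda k+\frac dt\ln\frac td\})$.

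## 1 Introduction

When many models fit a training set, generalization depends on which one the learner returns. Norm penalties are the usual way to make this choice. Auxiliary tasks are an appealing alternative, because they use the structure of the data and do not shrink the weights.

Le, Patterson and White [1] studied the auxiliary task of reconstructing the input. Building on [2, 3], they proved an $O(1/t)$ stability bound for the encoder of a linear SAE, with both output layers held fixed and with constants that depend on the data. They argued that reconstruction should favor robust models among similarly accurate ones, and reported that it did not hurt in their experiments. Later positive results for target-embedding autoencoders [4] and teacher–student networks [5] also hold the non-shared weights fixed. In the other direction, labels can depend on low-variance features [6], and Balestriero and LeCun [7] measure the resulting conflict between prediction and reconstruction. In their least-squares model, the ordinary predictor is recovered as the reconstruction weight tends to zero. One might therefore expect a well-tuned SAE to be harmless.

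Separable classification gives a precise scale on which to test this. Every consistent linear classifier has error $O(\frac dt\ln\frac td)$ [8]. Kontorovich and Larsen [9] show that some consistent halfspace attains this rate, as was known for other classes [10]. The maximum-margin classifier has expected error $O(\min\{d,\gamma^{-2}\}/t)$ at margin $\gamma$ [8, 11]. It is also the limiting direction of gradient descent for plain logistic regression [12].

In this work, we show that the jointly trained linear SAE lies at the bad end of this scale once $t/d$ exceeds a power of $\ln t$, however its width and weight are tuned. The bad halfspace of [9] is selected by an adversary. Here a standard training objective forces *every* near-minimizer to be bad. We then extend the lower bound to constant margin, for $k\ge2$ and larger samples, and find the worst-case error for each width and weight.

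## 2 Supervised autoencoders and separable classification

The data are $t$ i.i.d. pairs $(x_i,y_i)$ with $x_i\in\mathbb R^d$, $\|x_i\|\le1$ and $y_i\in\{\pm1\}$. The error of $w\in\mathbb R^d$ is
$$\operatorname{err}(w)=\Pr[y\langle w,x\rangle\le0].$$
A distribution is *separable* if some $w$ has error zero. It has *margin* $\gamma$ if some unit $w$ satisfies $y\langle w,x\rangle\ge\gamma$ almost surely. A vector $w$ is *consistent* if $y_i\langle w,x_i\rangle>0$ for all $i$. The *maximum-margin classifier* is the shortest $w$ with $y_i\langle w,x_i\rangle\ge1$ for all $i$.

A linear SAE of width $k$ has parameters $\theta=(F,W_p,W_r)$, with encoder $F\in\mathbb R^{k\times d}$, head $W_p\in\mathbb R^{1\times k}$ and decoder $W_r\in\mathbb R^{d\times k}$. Write $S=\frac1t\sum_ix_ix_i^\top$. The objective is
$$
J(\theta)=\underbrace{\frac1t\sum_{i=1}^t\ell(y_iW_pFx_i)}_{L_p(\theta)}+\lambda\,\underbrace{\frac1t\sum_{i=1}^t\|W_rFx_i-x_i\|^2}_{L_r(\theta;S)},\tag{1}
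$$
where $\ell(u)=\ln(1+e^{-u})$ or $\ell(u)=\max\{0,1-u\}$. As in [1], we take $k<d$, since a wider encoder can copy its input.

The infimum of (1) need not be attained. We call $\theta$ a **solution** if $J(\theta)\le\inf J+\lambda/t$. A **classifier on $\theta$** is any vector in the row space of $F$. This includes the trained classifier $(W_pF)^\top$ and any linear head fitted afterwards, even with unlimited new data.

Throughout, $c$ and $C$ are sufficiently small and sufficiently large positive absolute constants.

## 3 Generalization lower bounds for SAE

Two simpler approaches fall short. The first is to hide the label in a low-variance feature. This defeats a large weight $\lambda$, but with a small weight the SAE still fits every label. The second is to use a distribution that admits a bad consistent classifier. This gives no reason for the SAE to select that classifier. We instead arrange that reconstruction error measures the angle between the classifier and the true separator, and *rewards a larger angle*.

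**Primary Result**

**Theorem 1.** *Let $d\ge3$ and $t\ge Cd\ln^{14}t$. There is a finitely supported separable distribution such that, with probability at least $1-4/t$:*

1. *the maximum-margin classifier has error zero;*
2. *for every $1\le k<d$, every $\lambda>0$, every solution $\theta$ and every classifier $w$ on $\theta$,*
$$\operatorname{err}(w)\ge c\,\frac dt\ln\frac td .$$

*If only $t\ge Cd$ is assumed, the same holds with the bound $cd/t$ and probability at least $3/4$.*

All widths and weights fail on the same sample, so cross-validation cannot help. At $t=\lceil Cd\rceil$, the comparison is between zero error and constant error. The proof is in Appendix A.

**Remark.** Theorem 1 does not contradict the fixed-head theorem of [1]. It shows that, for joint training, there is no distribution-free $O(1/t)$ error bound even in dimension three, and no guarantee that reconstruction is harmless. Loose norm constraints do not change this. There are finitely many possible samples, so for given $k$ and $\lambda$, exact minimizers over all sufficiently large Frobenius balls are solutions.

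The distribution in Theorem 1 has small margin when $d$ is large. The next result, proved in Appendix B, shows that a large margin does not rescue the SAE.

**Theorem 2.** *Let $d\ge4$ and $t\ge Cd^7$. There is a finitely supported distribution with margin $0.3$ such that, with probability at least $1-4/t$, the following holds. The maximum-margin classifier has error zero, and for all $2\le k<d$ and $\lambda>0$, every classifier on every solution has error at least $cd\ln t/t$.*

Norm minimization has expected error $O(1/t)$ on *every* distribution with this margin. Replacing it by reconstruction thus costs a factor of order at least $d\ln t$ in the worst case.

## 4 The worst-case rate: Cost of reconstruction error

Theorem 1 is tight when $\lambda$ is small. Larger weights add one further term, as we prove in Appendix C.

**Theorem 3.** *Let $d\ge3$, $t\ge Cd\ln^{14}t$, $1\le k<d$ and $\lambda>0$. Fix any measurable rule for selecting a solution, and let $\hat w=(W_pF)^\top$. Then*
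$$
\sup_{\text{separable distributions}}\mathbb E\operatorname{err}(\hat w)=\Theta\Big(\min\Big\{1,\ \frac\lambda k+\frac dt\ln\frac td\Big\}\Big),
$$
*with absolute implied constants.*

The first term is bias, caused by trading labels for reconstruction. The second is overfitting. Indeed, inequality (6) below shows that $\hat w$ is consistent whenever $\lambda\le1/(3t)$. For these weights, all of the error in Theorems 1 and 2 is generalization gap.

## 5 Conclusion

In the regimes above, reconstruction is as bad in the worst case as an adversarial choice among consistent classifiers. Our results concern near-global minimizers of linear models, and make no claim about where gradient descent on (1) stops. As is usual for worst-case bounds, the distributions depend on $t$. For $Cd\le t<Cd\ln^{14}t$ we prove only $cd/t$, which is below the consistent-classifier bound by a factor $O(\ln\ln d)$. At constant margin, width one and sample sizes below $Cd^7$ remain open.

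## A Proof of Main Theorem

We specify each distribution through the signed input $\xi=yx$. The label $y$ is a uniform sign independent of $\xi$, and $x=y\xi$. Thus $S=\frac1t\sum_i\xi_i\xi_i^\top$ and $\operatorname{err}(w)=\Pr[\langle w,\xi\rangle\le0]$. Predicting a fixed label at ties would reduce these errors by at most a factor of two.

We use two standard facts.

* **Matrix Bernstein [13].** Let $\psi_i\in\mathbb R^d$ be i.i.d., with $\|\psi\|^2\le B$ and $\|\mathbb E\psi\psi^\top\|\le1$. For $0<\eta\le1$,
$$\Pr\Big[\big\|\tfrac1t\textstyle\sum_i\psi_i\psi_i^\top-\mathbb E\psi\psi^\top\big\|>\eta\Big]\le2d\,e^{-t\eta^2/(3B)}.$$
* **Paley–Zygmund.** For $g$ uniform on $\{\pm1\}^n$ and any $\omega\in\mathbb R^n$, we have $\Pr[\langle\omega,g\rangle\ge\|\omega\|/2]\ge3/32$.

We also use the least-squares description of linear autoencoders [14]. For $\Sigma\succ0$, let $P$ be the orthogonal projection onto $\Sigma^{1/2}\operatorname{row}(F)$. Projecting the rows of $\Sigma^{1/2}$ onto this space gives
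$$
L_r(\theta;\Sigma):=\|(W_rF-I)\Sigma^{1/2}\|_{\mathrm F}^2\ \ge\ \operatorname{tr}\Sigma-\operatorname{tr}(P\Sigma),\tag{2}
$$
with equality for the best decoder.

### Part 1: Reconstruction rewards a large angle

Let $n=d-1$. For nonzero $w=(w_0,w')\in\mathbb R\times\mathbb R^n$, define
$$A(w)=\frac{w_0^2}{w_0^2+4\|w'\|^2}.$$

**Lemma 4.** *Let $\Sigma=s\operatorname{diag}(\frac14,I_n)$ with $s>0$, and let $0<\eta\le\frac1{20}$. Suppose that $\|S-\Sigma\|\le\eta s$ and $t\eta s\ge1$. Fix $w^\circ\ne0$, and put $L^\circ=\inf_{b>0}\frac1t\sum_i\ell(b\langle w^\circ,\xi_i\rangle)$. For all $1\le k\le n$ and $\lambda>0$, every nonzero classifier $w$ on a solution satisfies*
$$A(w)\le A(w^\circ)+60\eta+\frac{2L^\circ}{\lambda s}.$$

**Proof.** Let $\mu_1\ge\dots\ge\mu_d\ge s/5$ be the eigenvalues of $S$. Put
$$\rho_S(w)=\frac{w^\top S^2w}{w^\top Sw}=u^\top Su,\qquad u=\frac{S^{1/2}w}{\|S^{1/2}w\|}.$$
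Let $P$ be the solution's projection in (2), taken with respect to $S$. Its range contains $u$, so $P-uu^\top$ is a projection of rank at most $k-1$. Hence
$$\operatorname{tr}(PS)\le\rho_S(w)+\mu_1+\dots+\mu_{k-1}.$$

Define $u^\circ$ from $w^\circ$ in the same way. Let $P^\circ$ project onto the span of $u^\circ$ and the top $k-1$ eigenvectors of the compression of $S$ to $(u^\circ)^\perp$. By Cauchy interlacing,
$$\operatorname{tr}(P^\circ S)\ge\rho_S(w^\circ)+\mu_2+\dots+\mu_k.$$
The corresponding encoder supports every multiple of $w^\circ$, so $\inf J\le L^\circ+\lambda(\operatorname{tr}S-\operatorname{tr}(P^\circ S))$. Since $L_p\ge0$, the definition of a solution gives
$$\rho_S(w)\ge\rho_S(w^\circ)-(\mu_1-\mu_k)-\frac1t-\frac{L^\circ}\lambda\ge\rho_S(w^\circ)-3\eta s-\frac{L^\circ}\lambda .$$
Here $\mu_1-\mu_k\le2\eta s$ by Weyl's inequality, because $k\le n$.

For any unit vector $v$,
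$$|\rho_S(v)-\rho_\Sigma(v)|\le\frac{\|S^2-\Sigma^2\|+s\|S-\Sigma\|}{v^\top Sv}\le20\eta s.$$
Finally, $\rho_\Sigma(v)=s(1-\frac34A(v))$. Therefore $A(w)\le A(w^\circ)+\frac43\big(43\eta+\frac{L^\circ}{\lambda s}\big)$. ∎

### Part 2: A large angle forces a large error

For a random vector $z\in\mathbb R^n$, write $\operatorname{viol}(\omega)=\Pr[\langle\omega,z\rangle\ge1]$. We need a radius that some $\omega$ reaches without violating any sample point, but near or beyond which *every* $\omega$ violates substantial mass.

**Lemma 5.** *There is an absolute constant $C_0$ with the following property. Let $n\ge2$, and let $M$ be a positive even integer with $M\ge C_0\ln^2t$ and $t\ge nM^7$. There are a finitely supported symmetric $z\in\mathbb R^n$ and numbers $\sigma,R>0$ with*
$$\|z\|\le1,\quad\Pr[z=0]\ge\tfrac14,\quad\mathbb Ezz^\top=\sigma^2I,\quad\sigma^2\ge\tfrac1{8n},\quad\tfrac1{16}\le\sigma^2R^2\le\tfrac32,$$
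*such that:*

*(a) With probability at least $1-2/t$ over independent copies $z_1,\dots,z_t$, some $\omega^\circ$ of norm $R$ satisfies $\langle\omega^\circ,z_i\rangle<1$ for all $i$.*

*(b) Every $\omega$ with $\|\omega\|^2\ge(1-M^{-2})R^2$ has $\operatorname{viol}(\omega)\ge n\ln M/(168t)$.*

The rare points below use the idea of leaving an unseen point in each of many groups [9, 10]. The caps and sparse points serve our stronger requirement (b). They stop $\omega$ from gaining norm cheaply on a few coordinates.

**Proof.** Write $n=2m+\iota$ with $\iota\in\{0,1\}$, and split the first $2m$ coordinates into $m$ planes. Let $u_{j1},\dots,u_{jM}$ be equally spaced unit vectors in plane $j$. Set
$$\delta=\tan^2\frac\pi M,\quad r^2=1+5\delta,\quad q=\frac{\ln M}{4t},\quad\Lambda=8\ln t,\quad H=\lfloor\log_2n\rfloor+1.$$
For large $C_0$ we have $9M^{-2}\le\delta\le\frac18$ and $H\le2\ln t$. The law of $z$ has these components.

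* *Rare points.* Each $u_{jl}$ has mass $q$.
* *Caps.* Each $u_{jl}/r$ has mass $1/(4mM)$.
* *Sparse points.* For each $h\in\{1,2,4,\dots,2^{H-1}\}$, with probability $1/(4H)$, choose a uniform set of $h$ coordinates. Give them independent uniform values $\pm(h\Lambda)^{-1/2}$, and set the rest to zero.
* *The odd coordinate.* If $\iota=1$, each of $\pm e_n$ has mass $\nu/2$, where $\nu=qM/2+1/(8mr^2)$.
* *The origin* has the remaining mass.

Since $mMq\le M^{-5}$, the remaining mass is at least $\frac14$. The law is symmetric because $M$ is even. Its covariance is $\sigma^2I$ with $\sigma^2=\nu+1/(4\Lambda n)$. We have $\sigma^2\ge\frac1{16m}$, and $\|z\|\le1$ gives $\sigma^2\le\frac1n$. Put
$$N=m(1+\delta)+\iota,\qquad R^2=N+2\delta m\in[m,3m].$$
The stated bounds on $\sigma$ and $R$ follow.

**Obtaining (a).** A given rare point is unseen with probability $(1-q)^t\ge e^{-2qt}=M^{-1/2}$. Multinomial counts are negatively associated [15], so all rare points of a given plane are seen with probability at most $(1-M^{-1/2})^M\le e^{-\sqrt M}\le t^{-2}$. With probability at least $1-1/t$, every plane $j$ therefore has an unseen rare point. Let $u_{j,l(j)}$ be the first one.

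Give $\omega$ the component $\sqrt{1+4\delta}\,u_{j,l(j)}$ in plane $j$, and last coordinate $\sqrt{1-\delta}$ if $\iota=1$. Then $\|\omega\|\ge R$. Since $1+4\delta<\sec^2(2\pi/M)$, no observed rare point is violated. The caps and $\pm e_n$ are not violated either.

Condition on the component of each draw and on all non-sparse draws. This fixes $\omega$, whose entries are at most $\sqrt2$ in absolute value. By Hoeffding's inequality, each sparse draw is violated with probability at most $e^{-\Lambda/4}=t^{-2}$. A union bound, followed by shrinking $\omega$ to norm $R$, proves (a).

**Obtaining (b).** Suppose that $\varepsilon=\operatorname{viol}(\omega)\le mq/14$. In particular, $\varepsilon\le M^{-6}$. We bound $\|\omega\|^2$ in three pieces.

First, a planar component of squared norm at least $1+\delta$ violates the nearest rare point. So at most $\varepsilon/q\le m/14$ planes have such a component. Call a plane *large* if its component has squared norm at least $1+8\delta$. Call the odd coordinate large if its square is at least $1$. The parts that are not large contribute at most
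$$N+7\delta\cdot m/14=N+\delta m/2.$$

Second, a large plane violates a cap, because $1+8\delta\ge r^2(1+\delta)$. A large odd coordinate violates a point of mass $\nu/2\ge1/(4mM)$. Hence there are at most $4mM\varepsilon$ large parts. Their coordinates with $\omega_i^2<\Lambda$ contribute at most $8\Lambda mM\varepsilon$.

Third, let $n_h=\#\{i:\omega_i^2\ge h\Lambda\}$. A uniform $h$-set contains such a coordinate with probability at least
$$1-e^{-hn_h/n}\ge\tfrac12\min\{1,hn_h/n\}.$$
Given that it does, fix one such coordinate. Its term in $\langle\omega,z\rangle$ is at least $1$ with probability $\frac12$. Independently, the sum of the other terms is nonnegative with probability at least $\frac12$. Thus
$$\min\{1,hn_h/n\}\le32H\varepsilon<\tfrac12 .$$
The largest $h$ exceeds $n/2$, so its $n_h$ is zero. Every $\omega_i^2\ge\Lambda$ therefore lies in one of the intervals $[h\Lambda,2h\Lambda)$. These coordinates contribute at most
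$$\sum_h2h\Lambda n_h\le64H^2\Lambda n\varepsilon\le192H^2\Lambda m\varepsilon.$$

For large $C_0$ we have $\Lambda(8M+192H^2)\le M^2$. Adding the three pieces gives
$$\|\omega\|^2\le N+\delta m/2+mM^{-4}<N+\delta m\le(1-M^{-2})R^2.$$
Since $mq/14\ge n\ln M/(168t)$, this proves (b). ∎

### Part 3: Putting the two together

Let $n=d-1$, and let $M$ be the largest even integer at most $(t/n)^{1/7}$. For $t\ge Cd\ln^{14}t$, Lemma 5 applies and $\ln M\ge\frac18\ln(t/d)$. Define
$$\xi=\tfrac12(\sigma/2,\,-z).\tag{3}$$
The first coordinate vector separates this distribution. Its second moment is $\Sigma=s\operatorname{diag}(\frac14,I_n)$, where $s=\sigma^2/4\ge1/(32n)$.

Except with probability $(3/4)^t\le1/t$, some $z_i$ is zero. The maximum-margin constraints then require $w_0\ge4/\sigma$. The vector $(4/\sigma,0)$ is feasible, so it is the maximum-margin classifier, and its error is zero.

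Take $\eta=M^{-3}$, so that $t\eta s\ge1$. Matrix Bernstein with $\psi=\xi/\sqrt s$ gives $\|S-\Sigma\|\le\eta s$, except with probability $2de^{-M/96}\le1/t$. On the event of Lemma 5(a), the vector $w^\circ=(2/\sigma,\omega^\circ)$ is consistent, so $L^\circ=0$. None of these events depends on $k$ or $\lambda$.

Let $w$ be a classifier on any solution. If $w_0\le0$, the symmetry of $z$ gives $\operatorname{err}(w)\ge\frac12$. Otherwise rescale $w$ to $(2/\sigma,\omega)$. Then $\operatorname{err}(w)=\operatorname{viol}(\omega)$, and Lemma 4 reads
$$\frac1{1+\sigma^2\|\omega\|^2}-\frac1{1+V}\le60\eta,\qquad V=\sigma^2\|\omega^\circ\|^2.\tag{4}$$
Here $V\in[\frac1{16},\frac32]$. If $\|\omega\|^2<(1-M^{-2})R^2$, the left side is at least $M^{-2}V/(1+V)^2\ge M^{-2}/20$. This contradicts (4) for large $M$. Lemma 5(b) now gives the first assertion of Theorem 1.

### Part 4: Smaller samples

Assume only $t\ge Cd$. Put $T=t/n$, $K^2=128\ln(40T)$ and $p=1/(200T)$. For $g$ uniform on $\{\pm1\}^n$, let
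$$z=\begin{cases}g/\sqrt n&\text{with probability }p,\\ g/(K\sqrt n)&\text{with probability }1/2,\\0&\text{otherwise.}\end{cases}$$
Then $\mathbb Ezz^\top=\sigma^2I$ with $\frac1{2K^2n}\le\sigma^2\le\frac1n$. By Paley–Zygmund, $\|\omega\|\ge2\sqrt n$ implies $\operatorname{viol}(\omega)\ge3p/32$.

By Markov's inequality, with probability at least $0.9$ at most $n/20$ draws are of the first kind. On this event we find $\omega^\circ$ by a Gaussian measure argument in the style of Gluskin [16]. Let $G\sim N(0,64I_n)$. Šidák's inequality [17] says that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. It gives
$$\Pr_G\big[|\langle G,z_i\rangle|<1\ \text{for all }i\big]\ge11^{-n/20}\Big(1-\frac1{20T}\Big)^t\ge e^{-0.22n}.$$
The chi-square Chernoff bound gives $\Pr[\|G\|\le4\sqrt n]\le(e^{3/4}/4)^{n/2}\le e^{-0.31n}$. Hence some $\omega^\circ$ of norm $4\sqrt n$ violates no sample point.

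Define $\xi$ by (3), with $s=\sigma^2/4$. The centered vector $x/\sqrt s$ has covariance $\operatorname{diag}(\frac14,I_n)$ and subgaussian norm $O(K)$. Subgaussian covariance estimation [18, Theorem 4.7.1] gives $\mathbb E\|S-\Sigma\|=O(sK^2/\sqrt T)$. For large $T$, the hypotheses of Lemma 4 therefore hold with probability at least $0.9$, with $\eta=C_1K^2/\sqrt T$ for an absolute constant $C_1$.

Now (4) holds with $V=16n\sigma^2\in[8/K^2,16]$. If $\|\omega\|<2\sqrt n$, its left side is at least
$$\frac1{1+V/4}-\frac1{1+V}\ge\frac1{15K^2},$$
which exceeds $60\eta$ for large $T$. Every classifier on a solution thus has error at least $3p/32\ge cd/t$. Finally, some $z_i$ is zero with probability at least $0.95$, and the maximum-margin claim follows as before. ∎

## B Proof for constant margin

We add a high-variance coordinate that gives most points a large margin. A rare point then forces the classifier to use a low-variance coordinate as well.

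**The distribution.** Let $n=d-2$, and let $M$ be the largest even integer at most $t^{1/35}$. Then $d\le M^5$, and Lemma 5 supplies $z,\sigma,R$. Set
$$p=M^{-6},\qquad\kappa^2=\frac{8p}{(1-p)\sigma^2}\le1,\qquad V=\frac{8pR^2}{\kappa^2}\in\Big[\frac1{32},\frac32\Big].$$
Index the first two coordinates by $0$ and $1$. Let $\xi=\tilde\xi/\sqrt5$, where
$$\tilde\xi=\begin{cases}(1,0,-\kappa z)&\text{with probability }1-p,\\(\pm1,2,0)&\text{with probability }p/2\text{ each.}\end{cases}$$
The direction $(1,1,0)$ has margin $1/\sqrt{10}>0.3$.

With probability at least $1-1/t$, both $(1,0,0)$ and $(-1,2,0)$ are sampled. The constraints $\langle w,\tilde\xi_i\rangle\ge1$ then force $w_0,w_1\ge1$. So the maximum-margin direction is $(1,1,0)$, which has error zero.

In the rest of this proof, $S$ and $\Sigma$ are the empirical and population second moments of $\tilde\xi$. Thus $\Sigma=\operatorname{diag}(1,4p,8pI_n)$. Apply matrix Bernstein to $\Sigma^{-1/2}\tilde\xi$, with $B=2/p$ and $\eta=M^{-14}$. Except with probability $2de^{-M/6}\le1/t$,
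$$(1-\eta)\Sigma\preceq S\preceq(1+\eta)\Sigma.$$
We also assume the event of Lemma 5(a), drawing an unused $z_i$ for each sample of the second kind.

**Comparing reconstruction errors.** For a projection $P$,
$$\operatorname{tr}(P\Sigma)=8p\operatorname{rank}P+(1-8p)P_{00}-4pP_{11}.$$
Put $L_*=4p+8p(n+1-k)\le8pd$. By (2),
$$L_r(\theta;\Sigma)\ge L_*+(1-8p)(1-P_{00})+4pP_{11},$$
with equality for a rank-$k$ encoder and its best decoder.

For every $\beta>\frac12$, the vector $w^\circ=(1,\beta,\omega^\circ/\kappa)$ is consistent. Let $P^\circ$ project onto the span of $e_0$, $\Sigma^{1/2}w^\circ$, and $k-2$ orthonormal vectors in the last $n$ coordinates that are orthogonal to $\omega^\circ$. These exist because $k-2\le n-1$. Then $P^\circ_{00}=1$, and for $\beta$ close to $\frac12$,
$$P^\circ_{11}=\frac{4p\beta^2}{4p\beta^2+V}\le\frac pV.$$
The corresponding model $\theta^\circ$ has $L_r(\theta^\circ;\Sigma)\le L_*+4p^2/V\le9pd$.

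Scaling the head of $\theta^\circ$ sends its primary loss to zero. Every solution $\theta$ therefore satisfies $L_r(\theta;S)\le L_r(\theta^\circ;S)+5/t$, and hence
$$L_r(\theta;\Sigma)\le L_r(\theta^\circ;\Sigma)+27\eta pd+10/t.$$
Since $\eta d\le pM^{-3}$ and $1/t\le p^2M^{-3}$, its projection $P$ satisfies
$$(1-8p)(1-P_{00})+4pP_{11}\le4p^2/V+37p^2M^{-3}.$$
Consequently,
$$\sqrt{1-P_{00}}=O(p),\qquad P_{11}\le\frac pV\big(1+O(M^{-3})\big).\tag{5}$$

**Bounding the error.** Let $w$ be a classifier on $\theta$. If $w_0\le0$, its error is at least $(1-p)/2$. If $2w_1\le w_0$, its error is at least $p/2$. Both bounds exceed $d\ln t/t$.

Otherwise rescale $w$ to $(1,w_1,\omega/\kappa)$, with $w_1>\frac12$. Write $u=\Sigma^{1/2}w=e_0+u_1e_1+u'$, where $u'$ is supported on the last $n$ coordinates. Then $u_1>\sqrt p$ and $\|u'\|=\sqrt V\|\omega\|/R$. We have $Pu=u$ and $|P_{01}|\le\|(I-P)e_0\|=\sqrt{1-P_{00}}$, so
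$$u_1=\langle e_1,Pu\rangle\le\sqrt{1-P_{00}}+u_1P_{11}+\sqrt{P_{11}}\,\|u'\|.$$
Substituting (5) and dividing by $\sqrt p=M^{-3}$ gives $\|\omega\|/R\ge1-O(M^{-3})$. For large $M$, Lemma 5(b) applies. Thus $\operatorname{err}(w)\ge(1-p)\operatorname{viol}(\omega)\ge cd\ln t/t$, which proves Theorem 2. ∎

## C Proof of the worst-case rate

**Upper bound.** Let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $S$. They sum to at most $1$. Take an encoder whose rows are a true separator and the top $k-1$ eigenvectors of $S$. This shows that $\inf J\le\lambda\sum_{i\ge k}\mu_i$. By the Eckart–Young theorem, every model has $L_r\ge\sum_{i>k}\mu_i$. Every solution therefore has
$$L_p(\theta)\le\lambda\mu_k+\lambda/t\le2\lambda/k.\tag{6}$$
Since $\ell(u)\ge\ln2$ for $u\le0$, its training error $\widehat{\operatorname{err}}(\hat w)$ is at most $2\lambda/(k\ln2)$.

The relative Vapnik–Chervonenkis bound [8] states that, with probability at least $1-1/t$, all $w$ satisfy
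$$\operatorname{err}(w)\le2\,\widehat{\operatorname{err}}(w)+O\Big(\frac{d\ln(t/d)+\ln t}t\Big).$$
As $\ln t\le2d\ln(t/d)$, the upper bound follows.

**Lower bound.** By Theorem 1, it remains to obtain expected error $c\min\{1,\lambda/k\}$. We work in $\mathbb R^{k+1}$ and pad the inputs with zeros. Deleting the unused columns of $F$ and rows of $W_r$ does not increase $J$, and the two problems have the same infimum. So each solution restricts to a solution in $\mathbb R^{k+1}$ with the same error.

Set
$$p=\min\Big\{\frac14,\frac\lambda{360k}\Big\},\quad s=\frac{1-p}{k+1/4}\ge\frac1{2k},\quad\eta=10^{-3},\quad w^\circ=(\tfrac14,1,\dots,1).$$
Let $\xi=e_0$ with probability $s/4$, and $\xi=e_j$ with probability $s$ for each $1\le j\le k$. With the remaining probability $p$, let $\xi=\zeta(1,2g)$, where $g$ is uniform on $\{\pm1\}^k$. Call these last points *faint*. The vector $(2k+1,1,\dots,1)$ separates the distribution.

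Choose $b>0$ with $\ell(b/4)\le p$. Then choose $\zeta>0$ so small that faint points satisfy $|b\langle w^\circ,\xi\rangle|\le1$ and $\|\xi\|^2\le\eta s/2$.

Apply matrix Bernstein at accuracy $\eta/2$ to $\xi/\sqrt s$, with faint points replaced by zero. It shows that the hypotheses of Lemma 4 hold with probability at least $\frac34$. By Markov's inequality, with probability at least $\frac34$ at most $4pt$ draws are faint. Since $\ell(-1)\le2$, we then have $L^\circ\le9p$.

On both events, either $\hat w=0$, which has error one, or
$$A(\hat w)\le\frac1{65}+0.06+\frac{36pk}\lambda<\frac15.$$
This implies $|\hat w_0|\le\|\hat w'\|$. By Paley–Zygmund, $\hat w$ misclassifies a faint point with conditional probability at least $3/32$. Hence $\mathbb E\operatorname{err}(\hat w)\ge3p/64$, which proves Theorem 3. ∎
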